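# Adaptive Minimax Rates for Differentially Private Regularized Stochastic Convex Optimization with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** General risk bounds for private convex optimization with heavy-tailed gradients grow polynomially with the dimension, however much structure the regularizer imposes on the solution. We construct an estimator that, for every convex regularizer, adapts to the geometry of the regularizer at the unknown solution. With high probability, its excess population risk is bounded by the fixed point of an entropy equation. Under concentrated differential privacy, an estimator that is told this geometry in advance cannot do better, up to a polylogarithmic rescaling of the moment bound and a term of order $n^{-2}$. We need only a coordinatewise gradient moment of order $k>1$, and no smoothness constant enters. For the lasso, the number of nearly active coordinates replaces the dimension once the penalty level exceeds a threshold that is sharp up to logarithms. The estimator is not claimed to be computationally efficient.

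**Key words and phrases:** Adaptation, change of density, concentrated differential privacy, lasso, metric entropy.

## 1. Introduction

Records of income, insurance losses and medical costs are both confidential and heavy-tailed, and models for them are often fitted with a penalty. A penalty confines the solution to a set of low complexity, such as a set of sparse vectors. Since the cost of differential privacy (DP) grows with dimension, a penalty ought to make privacy cheaper. This paper determines by how much.

We observe independent records $D=(z_1,\dots,z_n)$ from a distribution $\mathcal D$ and wish to solve

$$\min_{\beta\in\mathbb R^p}F(\beta),\qquad F=L+g,\qquad L(\beta)=\mathbb E\,\ell(\beta,z).\tag{1.1}$$

The loss $\ell$ is convex in $\beta$, and $g$ is a known convex regularizer. We write $\beta^*$ for a minimizer, $F^*=F(\beta^*)$, $\|\cdot\|$ for the Euclidean norm and $B_1$ for the unit $\ell_1$ ball.

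Xie et al. studied (1.1) for smooth losses whose gradient coordinates have bounded second moments. Their main result (Corollary 2 and Remark 4 there) is an $(\epsilon,\delta)$-DP estimator with excess risk $\tilde O\{p^{2/3}/(n\epsilon)^{1/3}\}$. They ask for a lower bound, for a risk bound that reflects $g$, and for better dependence on $p$ in problems such as the lasso.

The best general rate in the literature, for $k$th moments of size $\sigma$ on a domain of diameter $\Delta$, is

$$\tilde O\Big[\sigma\Delta\sqrt p\,\Big\{\frac1{\sqrt n}+\Big(\frac{\sqrt p}{n\epsilon}\Big)^{1-1/k}\Big\}\Big].\tag{1.2}$$

It is optimal in the worst case, so a substantial improvement must depend on the problem. We make three contributions.

1. We give a private estimator whose risk is governed by the entropy of the sublevel sets of
$$\psi^*(\beta)=g(\beta)-g(\beta^*)+\langle\nabla L(\beta^*),\beta-\beta^*\rangle\tag{1.3}$$
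(Theorem 2, the main result). It knows neither $\beta^*$ nor $\nabla L(\beta^*)$, and it also adapts to any strong convexity of $L$. Up to logarithms, its risk never exceeds (1.2).

2. We prove a corresponding lower bound for every $g$, valid even for estimators that are told the local geometry (Theorem 3).

3. For the lasso with an arbitrary convex loss and a large enough penalty, we replace both occurrences of $p$ in (1.2) by the number of nearly active coordinates (Corollary 2).

All proofs are given in the Supplementary Material at the end of the paper.

## 2. Related Work

Kamath, Liu and Zhang (2022) proved a lower bound of the form (1.2) under concentrated DP, which Lowy and Razaviyayn (2023) refined. Zhao et al. (2024) attain (1.2) for smooth risks with moment bounds in all directions. Asi, Liu and Tian (2024) attain its Euclidean analogue under a moment bound on the Lipschitz constant of each sample loss. Lowy (2026a,b) treats pure and user-level privacy. These rates depend on the dimension and the diameter, but not on a regularizer.

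The closest work on geometry is that of Talwar, Thakurta and Zhang (2014) and Su, Zhao and Wang (2023), whose upper bounds involve the Gaussian width of the whole constraint set. The closest work on adaptation is that of Asi, Levy and Duchi (2021). They adapt to the exponent of an isotropic growth condition for Lipschitz losses, at rates that involve the ambient dimension. Chatterjee et al. (2016) study local minimax complexity without privacy. Thakurta and Smith (2013) and Hu et al. (2022) obtain logarithmic dependence on $p$ for particular sparse problems with smooth losses. Our results do not subsume theirs.

We borrow several techniques. Localization in stages follows Feldman, Koren and Talwar (2020). Algorithm 1 combines regularized dual averaging (Xiao, 2010), Gaussian smoothing (Abernethy et al., 2014) and denoising by projection (Nikolov, Talwar and Zhang, 2013). Proposition 1 is a change of density in the tradition of Maurey (1974) and Lewis (1978). Other borrowed arguments are credited where they are used.

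## 3. Preliminaries

### 3.1 Entropy and local rates

Fix a moment order $k>1$ and a privacy level $\rho\in(0,1]$. For a bounded set $S$, let $H(S,s)$ be the logarithm of the largest number of points of $S$ whose pairwise $\ell_1$ distances exceed $s$, with $H(\emptyset,s)=0$. Put $\alpha(0)=0$ and

$$\alpha(m)=\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt m}{n\sqrt\rho}\Big\}^{1-1/k}\quad(m>0),\qquad \mathcal C(S)=\sup_{s>0}\,s\,\alpha\{H(S,s)\}.$$

Let $\psi\ge0$ be a convex function that has bounded domain and vanishes somewhere. Its *local rate* is

$$r^*(\psi,\sigma)=\sup\big\{r>0:\ \sigma\,\mathcal C(\{\psi\le r\})>r\big\},\qquad \sup\emptyset=0.$$

For $r<R$, contraction by $r/R$ towards a zero of $\psi$ maps $\{\psi\le R\}$ into $\{\psi\le r\}$. Thus $\mathcal C(\{\psi\le r\})$ is nondecreasing in $r$, while its ratio to $r$ is nonincreasing. Hence, for $r>0$,

$$\sigma\,\mathcal C(\{\psi\le r\})\le r\quad\Longleftrightarrow\quad r\ge r^*(\psi,\sigma).\tag{3.1}$$

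### 3.2 Differential privacy

**Definition 1.** Datasets are adjacent if they differ in one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(D)\in O\}\le e^\epsilon\mathbb P\{\mathcal M(D')\in O\}+\delta$ for all adjacent $D,D'$ and all events $O$. It is $\rho$-zCDP (zero-concentrated DP) if, for all adjacent $D,D'$ and $a>1$, the Rényi divergence of order $a$ between $\mathcal M(D)$ and $\mathcal M(D')$ is at most $\rho a$.

We use four facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,I)$ noise to a statistic of Euclidean sensitivity $s$ is $(s^2/2)$-zCDP.
- The parameters $\rho$ add under adaptive composition.
- A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.
- Its outputs on datasets that differ in $j$ records have Kullback–Leibler (KL) divergence at most $\rho j^2$.

For $\epsilon\le1$ and $\delta\le1/e$, the choice $\rho=\epsilon^2/\{9\log(1/\delta)\}$ therefore gives $(\epsilon,\delta)$-DP.

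### 3.3 Assumptions

**(A1)** The function $g$ is proper, convex and lower semicontinuous. Each $\ell(\cdot,z)$ is convex and continuously differentiable, and each $\ell(\beta,\cdot)$ is integrable.

**(A2)** The set $\mathcal B=\{g<\infty\}$ is closed and has Euclidean diameter $\Delta\in(0,\infty)$.

**(M)** For known $k>1$ and $\sigma>0$, we have $\mathbb E|\nabla_j\ell(\beta,z)|^k\le\sigma^k$ for all $\beta\in\mathcal B$ and $j\le p$.

A *problem* is a pair $(\ell,\mathcal D)$ satisfying these conditions. Condition (M) with $k=2$ is Assumption (A6) of Xie et al., and their (A5) also implies (M). Their smoothness assumptions (A3) and (A4) are dropped. We write $\nabla L=\mathbb E\nabla\ell$. By monotone convergence, it gives the directional derivatives of $L$ within $\mathcal B$. In particular, $L$ is $\sigma$-Lipschitz in $\ell_1$ on $\mathcal B$.

**Definition 2.** A *profile* is a function

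$$\psi_{\mu,\omega}(\beta)=g(\beta)+\langle\mu,\beta\rangle+\omega\|\beta\|^2-\text{const},\qquad \mu\in\mathbb R^p,\quad 0\le\omega\le\sigma\sqrt p/\Delta,$$

normalized to have minimum zero. The class $\mathcal P(\psi,r)$ consists of the problems with $F-F^*\ge\psi-r$ on $\mathcal B$.

Every problem belongs to $\mathcal P(\psi^*,0)$, with $\psi^*$ as in (1.3). If $L-\omega\|\cdot\|^2$ is convex on $\mathcal B$, the same holds for the profile $\psi^*+\omega\|\cdot-\beta^*\|^2$. In that case $\omega\le\sigma\sqrt p/\Delta$ follows by comparing $\nabla L$ at the ends of a diameter.

Throughout, $\zeta\in(0,1)$ is a failure probability and $\iota=\log(3np/\zeta)$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change between occurrences. We write $P$ and $P_n$ for population and sample means, and $[x]_c$ for coordinatewise truncation to $[-c,c]$.

## 4. DP Dual Averaging on a Fixed Set

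We first minimize $L+h$ over a known compact convex set $S\subset\mathcal B$, where $h:S\to\mathbb R$ is convex and lower semicontinuous. The privacy noise must be distributed over the coordinates in a way that suits $S$. The next result shows that a bound on $\ell_1$ entropy alone yields a good distribution.

**Proposition 1.** *Let $S\subset\mathbb R^p$ be compact and convex, with $H(S,s)\le(W/s)^2$ for all $s\ge\tau$, where $W,\tau>0$. Put $\iota_0=\log\{3p(1+W/\tau)\}$. There are a positive probability vector $w$ and a symmetric polytope $Y$ such that, for independent standard normal $\xi_j$,*

$$S-S\subset Y+C\iota_0^2\tau B_1,\qquad \mathbb E\max_{y\in Y}\sum_j\frac{\xi_jy_j}{\sqrt{w_j}}\le C\iota_0^{9/2}W.$$

Rescale $\ell$ and $h$ so that $\sigma=1$. We may assume that $S$ has more than one point. Let $l^*$ be the least nonnegative integer with $2^{l^*}\ge n\sqrt\rho$. For $0\le l\le l^*$, define

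$$c_l=2^{l/k},\qquad b_l=c_l^{1-k},\qquad \chi_0(x)=[x]_1,\qquad \chi_l(x)=[x]_{c_l}-[x]_{c_{l-1}}\ \ (l\ge1).$$

The higher layers $\chi_l$ of a gradient need more noise. They also have smaller means, so a coarser approximation of $S$ suffices for them.

Set $\tau_l=2\mathcal C(S)/b_l$ and $W_l=n\sqrt\rho\,\mathcal C(S)/c_l$. For $s\ge\tau_l$ we have $\alpha\{H(S,s)\}\le\mathcal C(S)/s\le b_l/2<1$, and hence

$$\sqrt{H(S,s)}\le n\sqrt\rho\,\{\mathcal C(S)/s\}^{k/(k-1)}\le W_l/s.$$

Since $W_l/\tau_l\le n$, Proposition 1 gives $w^l$ and $Y_l$ with $S-S\subset Y_l+\tau_l'B_1$, where $\tau_l'=C\iota^2\tau_l$. Fix $\beta_0\in S$, let $Y=\prod_lY_l$, and put

$$\mathcal Y=\{(\beta,y)\in S\times Y:\ \|\beta-\beta_0-y_l\|_1\le\tau_l'\text{ for all }l\}.$$

This set is compact and convex, and it projects onto $S$. Let $\Sigma$ be the diagonal matrix whose entry at $(l,j)$ is $400(l^*+1)\iota\,c_l^2/(n^2\rho\,w^l_j)$.

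**Algorithm 1** (DP dual averaging with layered gradients)

**Input:** $n$ records, the set $S$, the function $h$, and $\rho,\zeta$.

1. Set $T=n^2$ and $\theta_0=0$.
2. For $t=1,\dots,T$, with $\xi,\xi_t$ independent $\mathcal N(0,\Sigma)$ vectors and a measurable choice of maximizer, compute
$$(\beta_t,y_t)=\mathbb E_\xi\,\underset{(\beta,y)\in\mathcal Y}{\arg\max}\Big\{\big\langle\theta_{t-1}+\sqrt{2-(t-1)/T}\,\xi,\;y\big\rangle-\frac tT h(\beta)\Big\},$$
$$G_t=\big(P_n\chi_l\{\nabla\ell(\beta_t,\cdot)\}\big)_{l\le l^*},\qquad \theta_t=\theta_{t-1}-G_t/T+\xi_t/\sqrt T.$$
3. Choose $(\nu_l)_l$ to minimize $\max_{y\in Y}\langle\theta_T+(\nu_l)_l,y\rangle$ subject to $\|\nu_l\|_\infty\le C'\iota b_l$, where $C'$ is the constant in (S.4).

**Output:** $\bar\beta=T^{-1}\sum_t\beta_t$ and $\nu=\sum_l\nu_l$, rounded as described at the end of Section S3.

**Theorem 1.** *Algorithm 1 is $\rho$-zCDP. Let $\mathcal E=L+h-\min_S(L+h)$ and $\eta=C_1\iota^7\sigma\,\mathcal C(S)$. For every problem and every fixed $u\in S$, with probability at least $1-\zeta$,*

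*(a) $\mathcal E(\bar\beta)\le\eta$;*

*(b) $\langle\nu,u\rangle+h(u)-\min_{\beta\in S}\{\langle\nu,\beta\rangle+h(\beta)\}\le\mathcal E(u)+\eta$.*

Part (b) says that a point that is good for the loss is also good for the released linear function $\langle\nu,\cdot\rangle$. We use it to shrink $S$.

## 5. Adaptive DP Estimation via Affine Minorants

### 5.1 The upper bound

One would like to replace $S$ by a sublevel set of $g+\langle\nu,\cdot\rangle$. Without smoothness, however, $\nu$ need not be close to $\nabla L(\beta^*)$, and that sublevel set can be much more complex than those of $\psi^*$.

We therefore change the regularizer. Call an affine minorant $a$ of $g$ good if a suitable sublevel set of $g-a$ has small complexity. We run Algorithm 1 with $h$ equal to the supremum of the good minorants. The minimax theorem then turns $\nu$ into a mixture of good minorants that is nearly tight at $\beta^*$. A counting argument shows that such a mixture is again good, up to constants.

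Put

$$r_0=\frac{\sigma\Delta}{n^2},\quad J=\lceil C_2\iota\rceil,\quad M=(J+1)(J+2),\quad R_i=2^{J-i}r_0,\quad \eta(S)=6MC_1\iota^7\sigma\,\mathcal C(S).$$

Here $C_1\ge1$, and $C_2$ is large enough that $2^J\ge12MC_1\iota^7\sqrt p\,n^2$.

**Algorithm 2** (Adaptive DP estimator for (1.1))

**Input:** $3M$ disjoint blocks of $\lfloor n/(3M)\rfloor$ records. Each call of Algorithm 1 and each comparison uses a new block, privacy level $\rho$ and failure probability $\zeta/(3M)$.

For each $\hat\omega\in\{0\}\cup\{2^{-j}\sigma\sqrt p/\Delta:0\le j\le J\}$, set $S_0=\mathcal B$ and do the following for $i=0,\dots,J$.

1. Run Algorithm 1 on $(S_i,g)$, and keep its output point $x_i$ as a candidate.
2. Set $U=\{\beta\in S_i:\hat\omega\|\beta-x_i\|^2\le6R_i\}$.
3. Let $\mathcal A$ be the set of affine functions $a$ with $a\le g$ on $U$ and $\eta(U\cap\{g-a\le9R_i\})\le R_i/4$. Set $h=\sup_{a\in\mathcal A}a$.
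4. Run Algorithm 1 on $(U,h)$ to obtain $\nu$. Choose $\bar a\in\operatorname{conv}\mathcal A$ with
$$\min_U\{\langle\nu,\cdot\rangle+\bar a\}\ge\min_U\{\langle\nu,\cdot\rangle+h\}-R_i.$$
5. Set $S_{i+1}=U\cap\{g-\bar a\le3R_i\}$, or $S_{i+1}=S_i$ if this set is empty.

**Output:** the winner $\hat\beta$ of sequential private comparisons of the $M$ candidates.

Section S4 describes the comparisons and the degenerate case $n<3M$.

**Theorem 2.** *Let $\Lambda=C_3\iota^9$. Algorithm 2 is $\rho$-zCDP. For every profile $\psi$, every $r\ge\max\{r^*(\psi,\Lambda\sigma),r_0\}$ and every problem in $\mathcal P(\psi,r)$,*

$$\mathbb P\{F(\hat\beta)-F^*\le2r\}\ge1-\zeta.$$

*The algorithm depends on neither $\psi$ nor $r$.*

**Corollary 1.** *For every problem, with probability at least $1-\zeta$,*

$$F(\hat\beta)-F^*\le2\max\{r^*(\psi^*,\Lambda\sigma),r_0\}\le C\Lambda\sigma\Delta\sqrt p\,\alpha(p).$$

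**Remark 1.** The last expression has the order (1.2). For $k=2$ it is $\tilde O(p^{3/4}/\sqrt{n\epsilon})$, which improves the bound of Xie et al. throughout their range $p\le\sqrt{n\epsilon}$. The gain over (1.2) comes from the middle expression, as Section 6 illustrates.

### 5.2 The lower bound

**Theorem 3.** *Let $\psi=\psi_{\mu,\omega}$ be a profile with $\|\mu+2\omega\beta\|_\infty\le\sigma/2$ on $\mathcal B$, and let $0<r<r^*(\psi,\sigma/200)$. There is a loss $\ell$ such that every $\rho$-zCDP estimator $\tilde\beta$, even one that knows $\ell$, $\psi$ and $r$, satisfies*

$$\mathbb P\{F(\tilde\beta)-F^*>2r\}>0.1$$

*for some problem $(\ell,\mathcal D)\in\mathcal P(\psi,r)$.*

The condition on $\psi$ leaves half of the moment budget for noise. For such profiles, accuracy $2r$ over $\mathcal P(\psi,r)$ is impossible below $r^*(\psi,\sigma/200)$, even when $\psi$ is known. Above $r^*(\psi,\Lambda\sigma)$ and $r_0$, a single estimator attains it for all $\psi$ at once.

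**Remark 2.** Both theorems also hold in the Euclidean model $\sup_{\beta\in\mathcal B}\mathbb E\|\nabla\ell(\beta,z)\|^k\le\sigma^k$, with Euclidean distance in $H$ and the Euclidean norm in the condition of Theorem 3. Section S6 gives the reduction.

## 6. Application to the Lasso

Let $g=\lambda\|\cdot\|_1$ on a compact convex set $\mathcal B$. Suppose that $\beta^*$ is interior to $\mathcal B$, and put $\mu^*=\nabla L(\beta^*)$, so that $-\mu^*\in\lambda\,\partial\|\beta^*\|_1$. Let $\omega\ge0$ be such that $L-\omega\|\cdot\|^2$ is convex on $\mathcal B$. The relevant profile is

$$\psi(\beta)=\sum_j(\lambda|\beta_j|+\mu_j^*\beta_j)+\omega\|\beta-\beta^*\|^2.\tag{6.1}$$

Call a coordinate *nearly active* if $|\mu_j^*|>\lambda/2$. Every nonzero coordinate of $\beta^*$ is nearly active.

**Corollary 2.** *(a) Suppose that at most $d\ge1$ coordinates are nearly active and that $\lambda\ge C\Lambda\sigma\alpha(p)$. With probability at least $1-\zeta$,*

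$$F(\hat\beta)-F^*\le C\min\Big\{\Lambda\sigma\Delta\sqrt d\,\alpha(d),\ \frac{\Lambda^2\sigma^2d\,\alpha(d)^2}{\omega}\Big\}+2r_0.$$

*(b) Suppose that $\mathcal B$ contains the Euclidean ball of radius $\varrho$ about $\beta^*$. If $d$ coordinates of $\beta^*$ have modulus at least $\varrho/\sqrt d$, then*

$$r^*(\psi,\sigma/200)\ge C^{-1}\min\{\sigma\varrho\sqrt d\,\alpha(d),\ \sigma^2d\,\alpha(d)^2/\omega\}.$$

*If $\lambda\le\sigma\alpha(p)/C$, then, however sparse $\beta^*$ is,*

$$r^*(\psi,\sigma/200)\ge C^{-1}\min\{\sigma\varrho\,\alpha(p),\ \sigma^2\alpha(p)^2/\omega\}.$$

With Theorem 3, part (b) shows that the rate in (a) is sharp up to logarithms when $\varrho$ is comparable to $\Delta$. It also shows that a penalty of order $\sigma\alpha(p)$ is needed to remove the polynomial dependence on $p$.

Table 1 takes $k=2$, treats $\sigma$ and $\Delta$ as constants, and omits logarithms and $r_0$. Its last two rows require $\lambda\gtrsim p^{1/4}/\sqrt{n\epsilon}$ up to logarithms.

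**Table 1.** Excess risk under $(\epsilon,\delta)$-DP.

| Result | Bound |
|---|---|
| Xie et al. | $p^{2/3}/(n\epsilon)^{1/3}$ |
| Optimal worst-case rate (1.2) | $p^{3/4}/\sqrt{n\epsilon}$ |
| Corollary 2, convex loss | $d^{3/4}/\sqrt{n\epsilon}$ |
| Corollary 2, unknown curvature $\omega>0$ | $d^{3/2}/(\omega n\epsilon)$ |

## 7. Discussion

For every convex regularizer, the local entropy of its profiles determines the cost of private estimation with heavy tails, and the profile need not be known. The results have three limitations.

First, Algorithm 2 relies on nets and on an optimization over affine minorants, and we do not know how to run it in polynomial time. Second, the gap between the bounds is a polylogarithmic factor in $\sigma$. This is a polylogarithmic factor in the risk where $r^*$ grows polynomially in $\sigma$, but near a transition such as that of Corollary 2 it only locates the transition. Third, the lower bound is proved for zCDP, and its losses are smooth with a constant that is not bounded in advance. Faster rates may be possible under $(\epsilon,\delta)$-DP or with a fixed smoothness constant.

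## Supplementary Material

### S1. Technical lemmas

**Lemma 1.** *The functional $\mathcal C$ is monotone, translation invariant and positively homogeneous. Moreover:*

*(i) If $S$ has $\ell_1$ diameter $\Delta_1$ and lies in an affine space of dimension $d\ge1$, then $\Delta_1\alpha(1)/2\le\mathcal C(S)\le\Delta_1\min\{2,C\alpha(d)\}$.*

*(ii) $\mathcal C(S+S')\le4\mathcal C(S)+4\mathcal C(S')$.*

*(iii) If $f$ is a convex combination of nonnegative functions $f_i$ on a bounded set and $R>0$, then $\mathcal C(\{f\le R\})\le2\max_i\mathcal C(\{f_i\le3R\})$.*

*Proof.* The first assertions are immediate. The function $\alpha$ is nondecreasing and subadditive, and $\alpha(am)\le\sqrt a\,\alpha(m)$ for $a\ge1$.

For (i), $H(S,s)=0$ when $s\ge\Delta_1$. Otherwise $\log2\le H(S,s)\le d\log(3\Delta_1/s)$, by a comparison of volumes.

For (ii), the sum of two $(s/4)$-nets is an $(s/2)$-net, so $H(S+S',s)\le H(S,s/4)+H(S',s/4)$.

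For (iii), take $N$ separated points of $\{f\le R\}$. By Markov's inequality, each lies in $\{f_i\le3R\}$ for a set of indices of weight at least $2/3$. Some $\{f_i\le3R\}$ thus contains at least $\lceil2N/3\rceil\ge\sqrt N$ of them. Hence $H(\{f\le R\},s)\le2\max_iH(\{f_i\le3R\},s)$. ∎

**Lemma 2.** *Suppose that $\mathrm{KL}(Q_i\|Q_0)\le I$ and $Q_i(O_i)\ge0.9$ for $i=1,\dots,N$, where the events $O_i$ are disjoint. Then $0.4\log N\le I$.*

*Proof.* For $N\ge2$, Fano's inequality gives $I\ge0.9\log N-0.33\ge0.4\log N$. ∎

**Lemma 3.** *Let $P|X|^k\le1$, $c\ge1$, $b=c^{1-k}$ and $c/n\le2b$. Then $P|X-[X]_c|\le b$. For $x\ge1$, with probability at least $1-2e^{-x}$, we have $|P_n[X]_c-PX|\le Cx(n^{-1/2}+b)$.*

*Proof.* The first claim follows from $|X|1\{|X|>c\}\le c^{1-k}|X|^k$. For the second, apply Bernstein's inequality with $P[X]_c^2\le\max\{1,bc\}$. ∎

The next lemma is a multiplicative form of the monitor argument of Bassily et al. (2016).

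**Lemma 4.** *Suppose that a $(1/3,\zeta/n)$-DP mechanism outputs $N$ functions of $z$ with values in $[0,1]$. With probability at least $1-\zeta$, each of them satisfies*

$$\max\{P_nf-2Pf,\ Pf-2P_nf\}\le C\log(3N/\zeta)/n.$$

*Proof.* Run the mechanism on $B=\lceil1/\zeta\rceil$ independent samples. Give each output function the two displayed scores, computed on its own sample, and add a dummy option with score zero. Given the functions, the scores have sensitivity $2/n$. Select an option with probability proportional to $\exp(n\cdot\text{score}/12)$. This selection is $(1/3,0)$-DP, and its expected score is at least the maximum score minus $12\log(2NB+1)/n$. The whole procedure is $(2/3,\zeta/n)$-DP, and $e^{2/3}<2$.

Fix a sample and one of the two types of score. Let $\phi$ be the selected function if this sample and type are selected, and zero otherwise. Replacing a record $z_i$ of the sample by an independent copy gives

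$$\mathbb E\phi(z_i)\le2\,\mathbb EP\phi+\zeta/n,\qquad \mathbb EP\phi\le2\,\mathbb E\phi(z_i)+\zeta/n.$$

Averaging over $i$ and summing over samples and types shows that the expected selected score is at most $2B\zeta/n\le4/n$.

Suppose that one run has a score above $x$ with probability greater than $\zeta$. Then the maximum score, which is nonnegative, exceeds $x$ with probability at least $1/2$. Thus $x/2\le\{4+12\log(2NB+1)\}/n$. ∎

### S2. Proof of Proposition 1

Absolute values, positive parts and inequalities of vectors are coordinatewise. The $\varepsilon_i$ are independent random signs, and nets are taken in $\ell_1$. The following lemma says that, in a convex set, the unusually large coordinates of a point carry only a small part of the entropy.

**Lemma 5.** *Let $K$ be a symmetric convex set with an $s$-net of size at most $e^H$, where $H>0$. Let $A\subset K$ be finite, let $m\ge1$ be an integer, and suppose that $\mathbb E\|\sum_{i\le m}\varepsilon_ix_i\|_1\le B$ for all $x_1,\dots,x_m\in A$. Then there are a vector $v\ge0$ with $\|v\|_1\le C_0(B+ms)$ and a partition of $A$ into at most $\exp\{C_0H\log(2p)/m\}$ cells such that*

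$$\|(|x-x'|-v)_+\|_1\le C_0s\quad\text{whenever $x$ and $x'$ share a cell}.$$

*Proof.* A *scheme* consists of laws $Q_x$ ($x\in A$) of a random vector $\hat x$, a reference law $Q_0$, and nonnegative vectors $v$ and $\phi(x)$, such that

$$\|v\|_1\le10B+20ms,\qquad Q_x\{|\hat x_j-x_j|>v_j+\phi_j(x)\}\le0.2\quad\text{for all }x,j.$$

Its *cost* at $x$ is $(m/H)\,\mathrm{KL}(Q_x\|Q_0)+\|\phi(x)\|_1/s$.

*Step 1: a scheme with small average cost.* Let $X_1,\dots,X_m$ be independent draws from a law $\pi$ with full support on $A$. Put $Z=\sum_i\varepsilon_iX_i$ and $Z'=Z-\varepsilon_1X_1$. Since $Z/m\in K$, there is a function $\hat Z$ of $Z$ with at most $e^H$ values such that $E=\hat Z-Z$ satisfies $\|E\|_1\le ms$.

Let $Q_0$ be the law of $\varepsilon_1\hat Z$, and let $Q_x$ be its law given $X_1=x$. The pairs $(X_i,\varepsilon_i)$ are independent and play symmetric roles, so superadditivity of mutual information gives

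$$\sum_x\pi(x)\,\mathrm{KL}(Q_x\|Q_0)\le I\{(X_1,\varepsilon_1);\hat Z\}\le H/m.$$

Let $q_j(x)$ be the least $u\ge0$ with $\mathbb P(|E_j|>u\mid X_1=x)\le0.1$, and set

$$v_j=10\,\mathbb E|Z_j'|+20\,\mathbb E|E_j|,\qquad \phi_j(x)=\{q_j(x)-20\,\mathbb E|E_j|\}_+.$$

We have $\varepsilon_1\hat Z-X_1=\varepsilon_1(Z'+E)$, where $Z'$ is independent of $X_1$ and $\mathbb E\|Z'\|_1\le B$. Markov's inequality shows that this is a scheme.

For $u\ge20\,\mathbb E|E_j|$, let $f=1\{|E_j|>u\}$, so that $\mathbb Ef\le0.05$. The centered conditional means of $f$ given the individual $X_i$ are orthogonal. Hence $m\operatorname{Var}\{\mathbb E(f\mid X_1)\}\le\operatorname{Var}f\le\mathbb Ef$, and Chebyshev's inequality gives

$$\mathbb P\{q_j(X_1)>u\}\le\mathbb P\{\mathbb E(f\mid X_1)>0.1\}\le400\,\mathbb P(|E_j|>u)/m.$$

Integrating over $u$ and summing over $j$ yields $\mathbb E\|\phi(X_1)\|_1\le400s$. The $\pi$-average cost is therefore at most $401$.

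*Step 2: all points at once.* For an arbitrary $\pi$, apply Step 1 to the average of $\pi$ and the uniform law. This gives finite costs with $\pi$-average at most $802$. By the minimax theorem, some finite mixture of schemes has mean cost at most $803$ at every $x$.

Let $\bar Q_x,\bar Q_0,\bar v,\bar\phi$ be the means over this mixture. Then $\|\bar\phi(x)\|_1\le803s$, and $\mathrm{KL}(\bar Q_x\|\bar Q_0)\le803H/m$ by joint convexity. Markov's inequality over the mixture gives

$$\bar Q_x\big\{|\hat x_j-x_j|>10\bar v_j+10\bar\phi_j(x)\big\}\le0.3.$$

By Hoeffding's inequality, the coordinatewise median of $C\log(2p)$ independent draws from $\bar Q_x$ lies in $x+\Theta$ with probability at least $0.9$, where

$$\Theta=\{y:\|(|y|-10\bar v)_+\|_1\le8030s\}$$

is symmetric and convex.

Choose a maximal subset of $A$ whose translates $x+\Theta$ are disjoint. By Lemma 2, the logarithm of its size is at most $CH\log(2p)/m$. By maximality, the corresponding sets $x+2\Theta$ cover $A$. They induce a partition in which differences within a cell lie in $4\Theta$. Take $v=40\bar v$. ∎

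*Proof of Proposition 1.* For a positive probability vector $w$, let $B_w$ be the unit ball of the norm $\|y\|_w=(\sum_jy_j^2/w_j)^{1/2}$. Note that $\|y\|_1\le\|y\|_w$. Let $A_0\subset S$ be a finite $\tau$-net. Call a partition of $A_0$ *$(V,w)$-fine* if all differences within a cell lie in $VB_w+4C_0\tau B_1$.

The entropy hypothesis bounds the $\ell_1$ diameter of $S$ by $\tau+2W$. The trivial partition is thus $(V_0,w^0)$-fine, where $V_0=\sqrt p(\tau+2W)$ and $w^0$ is uniform. Put $\gamma=1/(C_4\iota_0^2)$, with $C_4$ a large constant.

*Claim. If $2\tau/\gamma\le V\le V_0$, then a $(V,w)$-fine partition has a $(V/2,w')$-fine refinement, for some $w'$, with at most $\exp(C\iota_0^6W^2/V^2)$ times as many cells.*

Choose a representative of each cell. Let $A\subset K=S-S$ be the set of differences between the points of $A_0$ and their representatives. Put $s_a=2^{-a}\gamma V$ for $0\le a\le a^*$, where $2\tau\le s_{a^*}<4\tau$. Then $a^*+1\le C\iota_0$.

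The set $K$ has an $s_a$-net whose size has logarithm at most

$$2H(S,s_a/2)\le4^a\cdot8W^2/(\gamma V)^2.$$

For $m=4^a$ and $x_i\in A$, fineness gives

$$\mathbb E\Big\|\sum_{i\le m}\varepsilon_ix_i\Big\|_1\le\sqrt m\,V+4C_0m\tau\le C2^aV.$$

Lemma 5, with $m=4^a$ and $s=s_a$, yields a vector $v^a$ with $\|v^a\|_1\le C2^aV$ and a partition of $A$ with at most $\exp\{C\iota_0W^2/(\gamma V)^2\}$ cells.

Pull these partitions back to $A_0$, together with the partition of $A$ by nearest point of the $s_0$-net. Their common refinement with the original partition has the asserted number of cells.

Let $w'$ be proportional to $p^{-1}\mathbf 1+\sum_av^a/(2^aV)$. Then $v^a\le u_aw'$, where $u_a=C\iota_02^aV$. For a difference $y$ within a new cell, regard $f_j=|y_j|/w_j'$ as a random variable under $w'$. It satisfies $\mathbb Ef\le2s_0$ and $\mathbb E(f-u_a)_+\le C_0s_a$. Therefore

$$\mathbb E\min(f,u_{a^*})^2\le u_0\,\mathbb Ef+\sum_{a<a^*}2u_{a+1}\mathbb E(f-u_a)_+\le C\iota_0^2\gamma V^2\le V^2/4,$$

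provided that $C_4$ is large. Truncating each $y_j$ at $\pm u_{a^*}w_j'$ thus gives a vector in $(V/2)B_{w'}$. The remainder has $\ell_1$ norm at most $C_0s_{a^*}<4C_0\tau$. This proves the claim.

Apply the claim with $V_i=2^{-i}V_0$ until the first index $I$ with $V_I<2\tau/\gamma$. Then $I\le C\iota_0$. The $i$th partition is $(V_i,w^i)$-fine and has $N_i$ cells, where $\log N_i\le C\iota_0^6W^2/V_{i-1}^2$ for $i\ge1$.

Let $\pi_i(x)$ represent the cell of $x$ in the $i$th partition. The increment $\pi_i(x)-\pi_{i-1}(x)$ is within $\ell_1$ distance $4C_0\tau$ of a vector $y_i(x)\in V_{i-1}B_{w^{i-1}}$ that takes at most $N_i$ values. Hence, for $x\in A_0$,

$$\Big\|x-\pi_0-\sum_{i=1}^Iy_i(x)\Big\|_1\le4C_0\tau(I+1)+V_I\le C\iota_0^2\tau.$$

Let $Y$ be the convex hull of the vectors $\sum_i\{y_i(x)-y_i(x')\}$ for $x,x'\in A_0$. The inclusion follows. Let $w$ be the average of $w^0,\dots,w^I$, so that $\|y_i(x)\|_w\le\sqrt{I+1}\,V_{i-1}$. The Gaussian maximal inequality bounds the required expectation by

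$$2\sum_{i=1}^I\sqrt{I+1}\,V_{i-1}\sqrt{2\log N_i}\le C\iota_0^{9/2}W.\qquad∎$$

### S3. Proof of Theorem 1

Take $\sigma=1$. Write $\mathcal C=\mathcal C(S)$, $c=c_{l^*}$ and $b=b_{l^*}$, and let $\Delta_1$ be the $\ell_1$ diameter of $S$. Since $\max\{1,n\sqrt\rho\}\le2^{l^*}\le2n$, Lemma 1(i) gives

$$c_l/n\le2b_l,\qquad \Delta_1(n^{-1/2}+b)\le\Delta_1\alpha(1)\le2\mathcal C.\tag{S.1}$$

*Step 1: privacy.* We have $|\chi_l|\le c_l$, and each $w^l$ sums to one. Thus $\|\Sigma^{-1/2}G_t\|^2\le n^2\rho/(400\iota)\le T$, and the squared sensitivity of $\Sigma^{-1/2}G_t$ is at most $\rho/(100\iota)$. Each update is $\rho/(200\iota T)$-zCDP. The transcript is therefore $\rho/(200\iota)$-zCDP, and hence also $(1/3,\zeta/(4n))$-DP.

*Step 2: regret on $\mathcal Y$.* By Proposition 1 and the choice of $\Sigma$,

$$\Gamma:=\mathbb E\max_{y\in Y}\langle\xi,y\rangle\le C\iota^{13/2}\mathcal C.$$

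Since $Y$ is symmetric, $\|\Sigma^{1/2}y\|\le2\Gamma$ on $Y$. Define

$$\Phi_{t,t'}(\theta)=\mathbb E\max_{(\beta,y)\in\mathcal Y}\big\{\langle\theta+\sqrt{2-t/T}\,\xi,y\rangle-(t'/T)h(\beta)\big\}.$$

As a function of $\Sigma^{-1/2}\theta$, this is a $2\Gamma$-Lipschitz function convolved with a Gaussian of variance at least one. Gaussian integration by parts bounds the operator norm of its Hessian by $2\Gamma$.

By the definition of the iterates, $\nabla\Phi_{t-1,t}(\theta_{t-1})=y_t$. Jensen's inequality gives $\Phi_{t-1,t}(\theta_{t-1})\le\Phi_{t-1,t-1}(\theta_{t-1})-h(\beta_t)/T$. Conditionally on the data and the past, we obtain

$$\begin{aligned}\mathbb E_{\xi_t}\Phi_{t,t}(\theta_t)&=\Phi_{t-1,t}(\theta_{t-1}-G_t/T)\\&\le\Phi_{t-1,t-1}(\theta_{t-1})-\{\langle G_t,y_t\rangle+h(\beta_t)\}/T+\Gamma/T.\end{aligned}$$

By Gaussian concentration, $\Phi_{t,t}(\theta_t)-\mathbb E_{\xi_t}\Phi_{t,t}(\theta_t)$ is conditionally sub-Gaussian with variance proxy $4\Gamma^2/T$. Also $\theta_T=-\bar G+\bar\xi$, where $\bar G=T^{-1}\sum_tG_t$ and $\bar\xi\sim\mathcal N(0,\Sigma)$. With probability at least $1-\zeta/4$, the sum of the martingale differences is at most $C\sqrt\iota\,\Gamma$ and

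$$\max_{y\in Y}|\langle\bar\xi,y\rangle|\le C\sqrt\iota\,\Gamma.\tag{S.2}$$

Now sum over $t$, and use $\Phi_{0,0}(0)\le\sqrt2\,\Gamma$ and $\Phi_{T,T}(\theta_T)\ge\langle\theta_T,y\rangle-h(\beta)$. For all $(\beta,y)\in\mathcal Y$,

$$T^{-1}\sum_t\{\langle G_t,y_t-y\rangle+h(\beta_t)-h(\beta)\}\le C\iota^7\mathcal C.\tag{S.3}$$

*Step 3: regret on $S$.* By (M) and Markov's inequality, $P|\chi_l\{\nabla_j\ell(\beta,\cdot)\}|\le2b_l$ for every $\beta\in S$. Apply Lemma 4 to the functions $|\chi_l\{\nabla_j\ell(\beta_t,\cdot)\}|/c_l$, and use (S.1). With probability at least $1-\zeta/4$,

$$\|G_{t,l}\|_\infty\le C'\iota b_l\quad\text{for all }t,l.\tag{S.4}$$

Replacing $y_{t,l}-y_l$ by $\beta_t-\beta$ in (S.3) then costs at most $\sum_l2C'\iota b_l\tau_l'\le C\iota^4\mathcal C$. Put $\hat G_t=\sum_lG_{t,l}=P_n[\nabla\ell(\beta_t,\cdot)]_c$. For all $\beta\in S$,

$$T^{-1}\sum_t\{\langle\hat G_t,\beta_t-\beta\rangle+h(\beta_t)-h(\beta)\}\le C\iota^7\mathcal C.\tag{S.5}$$

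*Step 4: passage to the population.* Following Carmon, Livni and Yehudayoff (2024), we separate a linear term at the minimizer from a nonnegative remainder. Let $x^*$ minimize $L+h$ on $S$, and put $X(z)=\ell(u,z)-\ell(x^*,z)$. Integration along the segment and Minkowski's inequality give $P|X|^k\le\Delta_1^k$. By convexity,

$$\begin{aligned}f_t^0(z)&:=\langle\nabla\ell(\beta_t,z),\beta_t-u\rangle+X(z)-\langle\nabla\ell(x^*,z),\beta_t-x^*\rangle\\&\ \ge\ell(\beta_t,z)-\ell(x^*,z)-\langle\nabla\ell(x^*,z),\beta_t-x^*\rangle\ge0.\end{aligned}$$

Define $f_t$ like $f_t^0$, with both gradients truncated at $c$ and $X$ truncated at $c\Delta_1$. Then $|f_t|\le3c\Delta_1$ and $P|f_t-f_t^0|\le3b\Delta_1$. Hence $Pf_t^-\le3b\Delta_1$ and $Pf_t^+\ge Pf_t^0-3b\Delta_1$. Lemma 4, applied to $f_t^\pm/(3c\Delta_1)$, and (S.1) give

$$P_nf_t\ge\tfrac12Pf_t^0-C\iota\mathcal C\quad\text{for all }t.$$

The variables $X$ and $\nabla_j\ell(x^*,z)$ do not depend on the iterates, so Lemma 3 applies to their truncated sample means. Put

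$$e_t=\langle\nabla L(x^*),\beta_t-x^*\rangle+h(\beta_t)-h(x^*).$$

Optimality of $x^*$ gives $e_t\ge0$, and the lower bound on $f_t^0$ gives $Pf_t^0+e_t\ge\mathcal E(\beta_t)$. Consequently,

$$\begin{aligned}\langle\hat G_t,\beta_t-u\rangle+h(\beta_t)-h(u)&\ge\tfrac12Pf_t^0+e_t-\mathcal E(u)-C\iota\mathcal C\\&\ge\tfrac12\mathcal E(\beta_t)-\mathcal E(u)-C\iota\mathcal C.\end{aligned}\tag{S.6}$$

With probability at least $1-\zeta/2$, this holds for all $t$, both for the given $u$ and with $x^*$ in place of $u$.

*Step 5: conclusion.* Combining (S.5) and (S.6) at $x^*$ and using Jensen's inequality proves (a). Subtracting the average of (S.6) from (S.5) gives, for all $\beta\in S$,

$$\Big\langle\sum_l\bar G_l,\;u-\beta\Big\rangle+h(u)-h(\beta)\le\mathcal E(u)+C\iota^7\mathcal C.$$

By (S.4), $\bar G$ is feasible in step 3 of Algorithm 1. Thus (S.2) implies $\sum_l\langle\nu_l-\bar G_l,y_l\rangle\le C\sqrt\iota\,\Gamma$ for all $y\in Y$. Choose each $y_l\in Y_l$ within $\ell_1$ distance $\tau_l'$ of $u-\beta$. As in Step 3, we obtain $\langle\nu-\sum_l\bar G_l,u-\beta\rangle\le C\iota^7\mathcal C$, which proves (b).

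Finally, round $\nu$ to the grid $n^{-1/2}\mathbb Z^p$. Round $\bar\beta$ using a fixed countable dense subset of the graph of $h$, so that $\bar\beta$ (in $\ell_1$) and $h(\bar\beta)$ each move by at most $\mathcal C$. This changes the bounds by at most $2\mathcal C$. The outputs now take countably many values, so all later choices based on them are measurable. ∎

### S4. Proof of Theorem 2

*Step 1: preliminaries.* The set $\mathcal A$ contains all sufficiently negative constants. Thus $h$ is finite, convex and lower semicontinuous on $U$. The set $U$ is compact and convex and contains $x_i$, so $\bar a$ exists by the minimax theorem. Each record enters only one $\rho$-zCDP step, which proves privacy.

Suppose that $n\ge3M$. The block size $n'$ is at least $n/(6M)$, so passing from $n$ to $n'$ multiplies $\alpha$ by at most $6M$. The logarithmic factor for $n'$ and $\zeta/(3M)$ is at most $\iota$. Theorem 1, applied conditionally on the earlier blocks, therefore holds with error $\eta(S)$ in each call. We work on the event, of probability at least $1-\zeta$, on which all the calls and comparisons used below succeed.

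If $n<3M$, use no data. Replace Algorithm 1 by a minimizer of $h$ and $\nu=0$, and estimate every difference of $L$ by zero. The resulting errors on a set $S$ are at most $\sigma\Delta_1\le2\sqrt{3M}\,\sigma\,\mathcal C(S)$, which is within the bounds used below.

For $C_3$ large, (3.1) gives

$$\eta(\{\psi\le R\})\le R/132\qquad(R\ge r).\tag{S.7}$$

*Step 2: one candidate is good.* Write $\psi=\psi_{\mu,\omega}$, and let $\beta^\circ$ minimize $\psi$. Then $\psi\ge\omega\|\cdot-\beta^\circ\|^2$. Hence

$$\psi=g-a^\circ+\omega\|\cdot-\beta^\circ\|^2$$

for an affine function $a^\circ\le g$. Consider the run with the largest grid value $\hat\omega\le\omega$. Either $\hat\omega\ge\omega/2$ or $\omega\Delta^2\le r_0$.

Let $i^*\le J$ be the first index with $R_{i^*}\le r$. We show by induction that

$$\beta^*\in S_i,\qquad \eta(S_i)\le R_i\qquad(i\le i^*).\tag{S.8}$$

For $i=0$, this follows from $\mathcal C(\mathcal B)\le2\sqrt p\,\Delta$ and the choice of $J$. Suppose that it holds for some $i<i^*$, and write $R=R_i>r$.

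Theorem 1(a) gives $F(x_i)-F^*\le R$. Since $\psi\le F-F^*+r$, we have $\psi(x_i)\le2R$ and $\psi(\beta^*)\le R$. Thus $\omega\|x_i-\beta^*\|^2\le(1+\sqrt2)^2R\le6R$, and so $\beta^*\in U$.

For $\beta\in U$, either case for $\hat\omega$ gives $\omega\|\beta-\beta^\circ\|^2\le(\sqrt{12}+\sqrt2)^2R\le24R$. Therefore

$$U\cap\{g-a^\circ\le9R\}\subset\{\psi\le33R\},$$

and (S.7) shows that $a^\circ\in\mathcal A$. It follows that, on $U$,

$$L+h\ge L+a^\circ\ge F-\psi\ge F^*-R.$$

Apply Theorem 1(b) on $U$ with $u=\beta^*$. We have $\eta(U)\le R$ and $\mathcal E(\beta^*)\le h(\beta^*)-g(\beta^*)+R$. Hence

$$\min_U\{\langle\nu,\cdot\rangle+h\}\ge\langle\nu,\beta^*\rangle+g(\beta^*)-2R.$$

The choice of $\bar a$ now gives $\bar a(\beta^*)\ge g(\beta^*)-3R$, so $\beta^*\in S_{i+1}$.

On $U$, the function $g-\bar a$ is a convex combination of nonnegative functions $g-a$ with $a\in\mathcal A$. Lemma 1(iii) and the definition of $\mathcal A$ give $\eta(S_{i+1})\le2(R/4)=R_{i+1}$. This proves (S.8). By Theorem 1(a), $F(x_{i^*})-F^*\le r$.

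*Step 3: selection.* Go through the candidates in order, comparing each with the current winner. To compare $x\ne x'$, put

$$X=\frac{\ell(x',z)-\ell(x,z)}{\sigma\|x'-x\|_1},$$

so that $P|X|^k\le1$. Take $c$ and $b$ as in Section S3, for sample size $n'$. Release $P_{n'}[X]_c+\mathcal N(0,2c^2/(n'^2\rho))$, truncated to $[-1,1]$. This release is $\rho$-zCDP. Use it and the known values of $g$ to estimate $F(x')-F(x)$, and keep the point with the smaller estimated risk.

If $n'\sqrt\rho\ge1$, the noise has standard deviation at most $3b$. Otherwise $b=1$, and the error of the release is at most $2$. By Lemmas 3 and 1(i), with probability at least $1-\zeta/(3M)$, the estimate of $F(x')-F(x)$ has error at most $C\iota^3\sigma\,\mathcal C([x,x'])$, where $[x,x']$ is the segment.

Put $e=F-F^*+r\ge\max\{\psi,r\}$ and $e_+=\max\{e(x),e(x')\}$. The segment lies in $\{\psi\le e_+\}$, so (3.1) bounds the error by $\gamma e_+$, where $\gamma=C\iota^3/\Lambda$. The winner therefore satisfies $e\le\min\{e(x),e(x')\}/(1-\gamma)$.

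Some candidate has $e\le2r$, and $M\le C\iota^2$. For $C_3$ large, we conclude that $e(\hat\beta)\le2r(1-\gamma)^{-M}\le3r$. ∎

### S5. Proof of Theorem 3

We use packings with rare large gradients, as in Barber and Duchi (2014) and Kamath, Liu and Zhang (2022). By (3.1), $\sigma\,\mathcal C(\{\psi\le r/2\})>100r$. Hence there are $u_1,\dots,u_N\in\{\psi\le r/2\}$, with $N\ge2$ and pairwise $\ell_1$ distances exceeding some $s$, such that $\sigma s\,\alpha(m)>100r$ for $m=\log N$.

For $z=(x,y)\in\mathbb R^p\times[0,\infty)$, define

$$\ell(\beta,z)=\langle\mu,\beta\rangle+\omega\|\beta\|^2+y\sum_j\sqrt{(\beta_j-x_j)^2+\{r/(p\sigma)\}^2}.$$

If $\mathbb Ey^k\le(\sigma/2)^k$, then (M) holds. In that case the mean of the last term exceeds $\mathbb E(y\|\beta-x\|_1)$ by an amount in $[0,r/2]$. We construct laws $\mathcal D_i$ whose risks satisfy

$$F_i(\beta)-F_i^*\ge F_i(\beta)-F_i(u_i)\ge\psi(\beta)+\frac{\sigma\alpha(m)}{16}\|\beta-u_i\|_1-r.\tag{S.9}$$

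These problems lie in $\mathcal P(\psi,r)$. Excess risk at most $2r$ under $\mathcal D_i$ forces $\|\tilde\beta-u_i\|_1<0.48s$, and these events are disjoint. It remains to contradict Lemma 2.

*Case 1: $n^{-1/2}<\alpha(m)/2$.* Put $q=\frac14\min\{1,\sqrt m/(n\sqrt\rho)\}$. Under $\mathcal D_i$, let $z=(u_i,\sigma q^{-1/k}/2)$ with probability $q$, and $z=(0,0)$ otherwise. Then $\mathbb Ey\ge\sigma\alpha(m)/16$, which gives (S.9).

Let $Q_i$ be the law of $\tilde\beta$ under $\mathcal D_i$, and let $Q_0$ be its law on the all-zero dataset. The number of nonzero records is binomial. Group privacy and convexity of the KL divergence give

$$\mathrm{KL}(Q_i\|Q_0)\le\rho(n^2q^2+nq)\le m/16+\sqrt m/4<0.4m,$$

where we used $m\ge\log2$.

*Case 2: $n^{-1/2}\ge\alpha(m)/2$.* Use only $u_1$ and $u_2$, and put $\vartheta=1/(4\sqrt n)$. Under $\mathcal D_i$, let $y=\sigma/2$, and let $x$ equal $u_i$ with probability $1/2+\vartheta$ and the other point otherwise. Then

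$$\mathbb E(y\|\beta-x\|_1)=\frac\sigma2\Big(\frac12-\vartheta\Big)\big(\|\beta-u_1\|_1+\|\beta-u_2\|_1\big)+\sigma\vartheta\|\beta-u_i\|_1.$$

The first term is minimized at $u_i$, so (S.9) holds. The KL divergence of the sample from the sample with $\vartheta=0$ is at most $4n\vartheta^2=1/4<0.4\log2$.

In either case, Lemma 2 shows that the success probability is below $0.9$ for some $i$. ∎

### S6. Proofs of the corollaries and Remark 2

*Corollary 1.* Apply Theorem 2 with $\psi^*$. Then use $r^*(\psi^*,\Lambda\sigma)\le\Lambda\sigma\,\mathcal C(\mathcal B)$ and Lemma 1(i). ∎

*Corollary 2.* Let $I$ be the set of nearly active coordinates. By (6.1),

$$\psi(\beta)\ge(\lambda/2)\|\beta_{I^c}\|_1+\omega\|\beta-\beta^*\|^2.$$

Thus $\{\psi\le r\}-\beta^*$ lies in the sum of $(2r/\lambda)B_1$ and a Euclidean ball in $\mathbb R^I$ of radius $\min\{\Delta,\sqrt{r/\omega}\}$. Lemma 1 gives

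$$\mathcal C(\{\psi\le r\})\le C\sqrt d\,\alpha(d)\min\{\Delta,\sqrt{r/\omega}\}+C\alpha(p)\,r/\lambda.$$

After multiplication by $\Lambda\sigma$, the last term is at most $r/2$. Solving (3.1) and applying Theorem 2 proves (a).

For (b), the sum in (6.1) vanishes as long as only the $d$ large coordinates move and none changes sign. Hence $\{\psi\le r\}$ contains a $d$-dimensional cube of half-side $a=\min\{\varrho,\sqrt{r/\omega}\}/\sqrt d$. By the Varshamov–Gilbert bound, this cube has complexity at least $ad\,\alpha(d)/C$.

Also, $\psi(\beta^*+v)\le2\lambda\|v\|_1+\omega\|v\|_1^2$ when $\|v\|_1\le\varrho$. Thus $\{\psi\le r\}$ contains an $\ell_1$ ball of radius $\min\{\varrho,r/(4\lambda),\sqrt{r/(2\omega)}\}$. A comparison of volumes gives $H(B_1,1/2)\ge p\log2$, so $\mathcal C(B_1)\ge\alpha(p)/4$. Both claims now follow from (3.1). ∎

*Remark 2.* By Figiel, Lindenstrauss and Milman (1977), there is a linear map $E:\mathbb R^p\to\mathbb R^N$, with $N\le Cp$, such that $\|\beta\|\le\|E\beta\|_1\le2\|\beta\|$. By the Hahn–Banach theorem, each $v\in\mathbb R^p$ equals $E^\top v'$ for some $v'$ with $\|v'\|_\infty\le\|v\|$. Choose the one of least Euclidean norm.

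Gradients lifted in this way satisfy (M) and have the correct inner products with differences of points of $E(S)$. Section S3 uses gradients in no other way. The $\ell_1$ complexity of $E(S)$ is at most twice the Euclidean complexity of $S$, so Theorem 1 carries over with output $E^\top\nu$. Lemma 1 and Section S4 hold unchanged with Euclidean distances. In Section S5, replace the sum in the loss by $\{\|\beta-x\|^2+(r/\sigma)^2\}^{1/2}$. ∎

## References

Abernethy, J., Lee, C., Sinha, A. and Tewari, A. (2014). Online linear optimization via smoothing. *COLT*.

Asi, H., Levy, D. and Duchi, J. (2021). Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*.

Asi, H., Liu, D. and Tian, K. (2024). Private stochastic convex optimization with heavy tails: Near-optimality from simple reductions. arXiv:2406.02789.

Barber, R. F. and Duchi, J. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.

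Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *STOC*.

Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.

Carmon, D., Livni, R. and Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. *AISTATS*.

Chatterjee, S., Duchi, J., Lafferty, J. and Zhu, Y. (2016). Local minimax complexity of stochastic convex optimization. *NeurIPS*.

Feldman, V., Koren, T. and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.

Figiel, T., Lindenstrauss, J. and Milman, V. (1977). The dimension of almost spherical sections of convex bodies. *Acta Mathematica* **139**, 53–94.

Hu, L., Ni, S., Xiao, H. and Wang, D. (2022). High dimensional differentially private stochastic optimization with heavy-tailed data. *PODS*.

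Kamath, G., Liu, X. and Zhang, H. (2022). Improved rates for differentially private stochastic convex optimization with heavy-tailed data. *ICML*.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63**, 207–212.

Lowy, A. (2026a). Optimal rates for pure $\varepsilon$-differentially private stochastic convex optimization with heavy tails. arXiv:2604.06492.

Lowy, A. (2026b). Optimal user-level private stochastic convex optimization and mean estimation with heavy tails. arXiv:2611.28460.

Lowy, A. and Razaviyayn, M. (2023). Private stochastic optimization with large worst-case Lipschitz parameter. arXiv:2209.07403.

Maurey, B. (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* **11**.

Nikolov, A., Talwar, K. and Zhang, L. (2013). The geometry of differential privacy: The sparse and approximate cases. *STOC*.

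Su, J., Zhao, C. and Wang, D. (2023). Differentially private stochastic convex optimization in (non)-Euclidean space revisited. arXiv:2303.18047.

Talwar, K., Thakurta, A. and Zhang, L. (2014). Private empirical risk minimization beyond the worst case: The effect of the constraint set geometry. arXiv:1411.5417.

Thakurta, A. and Smith, A. (2013). Differentially private feature selection via stability arguments, and the robustness of the lasso. *COLT*.

Xiao, L. (2010). Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research* **11**, 2543–2596.

Xie, H., Pietrosanu, M., Liu, Y., Tu, W., Jiang, B. and Kong, L. Differentially private regularized stochastic convex optimization with heavy-tailed data. *Statistica Sinica*, doi:10.5705/ss.202022.0282.

Zhao, P., Wu, J., Liu, Z., Wang, C., Fan, R. and Li, Q. (2024). Differential private stochastic optimization with heavy-tailed data: Towards optimal rates. arXiv:2408.09891.
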